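\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\col}{\operatorname{col}}
\newcommand{\CILP}{\texttt{CILP}}

\title{From Feasibility Back to Inverse Optimization:\\ A Trichotomy for Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contextual inverse linear programming (\CILP), a model that maps contexts to the costs of a linear program (LP) is fitted to observed optimal decisions. Mishra, Raj and Vaswani (2024) solve it by alternating projections, or by gradient methods on a squared-distance loss, and state a Polyak--\L{}ojasiewicz (PL) constant that depends only on the features. We show that no such constant exists once there are more distinct contexts than features, and we determine the true worst case. Fix any distinct contexts with an intercept, and let the LP range over totally unimodular programs with $m$ variables. The worst PL constant is $\Theta(1)$ if the contexts have no linear dependency, $\Theta(m^{-2})$ if their minimal dependencies are pairwise disjoint, and exponentially small in $m$ otherwise. For $N$ contexts in general position with $d$ features, these cases are $N=d$, $N=d+1$ and $N\ge d+2$. In the last case, \CILP{} on the fixed contexts encodes every homogeneous system of strict linear inequalities with integer coefficients. Finally, we give four paths in a planar acyclic graph that a linear model fits exactly, for any four increasing values of a scalar context. On this dataset, alternating projections and gradient descent mispredict a constant fraction of the arcs for $2^{\Omega(m)}$ iterations.
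\end{abstract}

\section{Introduction}

Inverse optimization recovers an objective from decisions that are known to be optimal for it. In the contextual version, each decision comes with a feature vector, and the objective is a learned function of the features.

\emph{Example}: The cost of each road in a network is an affine function of rainfall. We observe the route that a driver takes between the same two points on four days, and want to find cost functions that explain all four routes.

Mishra, Raj and Vaswani~\cite{mrv} treat such problems as convex feasibility problems. The costs that make the observed decisions optimal with a margin form a polyhedron, and the costs that a linear model can predict form a subspace. They look for a common point by alternating projections (POCS), or by minimizing the squared distance $h$ to the polyhedron. Their rates for gradient methods, and their generalization bounds, use the statement that $h$ satisfies the PL inequality with $\mu=\lambda_{\min}(Z^TZ/N)$, where $Z$ is the feature matrix. If this were so, the example above would be solved at a rate independent of the size of the network.

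We ask which rate is possible in a very favourable setting: the features are fixed, and the constraint matrix is totally unimodular (TU). Neither ingredient then has a condition number that could explain exponentially slow convergence. Our contributions are as follows.

\textbf{Contribution 1}: We reverse the reduction of~\cite{mrv}. Whenever two minimal dependencies among the contexts overlap, strict linear feasibility reduces to \CILP{} for network flows on those contexts, with a linear increase in size (Section~\ref{sec:reduction}).

\textbf{Contribution 2}: We classify the worst-case PL constant for every set of distinct contexts with an intercept. It is $\Theta(1)$, $\Theta(m^{-2})$ or $2^{-\Omega(m)}$, and the last exponent is tight for rational features (Section~\ref{sec:rate}). So linear convergence does hold, but the stated constant is incorrect, and usually no inverse polynomial can replace it.

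\textbf{Contribution 3}: We show that the four-day example is already hard, for any four distinct amounts of rainfall. Moreover, the failure appears in the decisions. For exponentially many iterations, the decision loss stays within a constant factor of its largest possible value, although a model with zero loss exists (Section~\ref{sec:paths}).

\section{Related Work}

We compare our results with four lines of work.

\textbf{Iteration complexity of inverse optimization}: The margin used in~\cite{mrv} comes from Sun, Liu and Li~\cite{sll}. The closest recent work is by Kitaoka~\cite{kitaoka}, who bounds the number of subgradient steps on the suboptimality loss needed to fit the data exactly. For TU constraints, that upper bound is exponential in the number of parameters. The same paper constructs general integer programs whose margin is exponentially small. Our lower bounds hold for network flows with prescribed features and a constant number of examples, and we identify exactly which features allow them.

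\textbf{Large weights}: Threshold functions can require exponentially large weights as the input dimension grows~\cite{hastad}. Bernstein, Bodwin and Wein~\cite{bbw} use a chain of doubling inequalities to show that preserving shortest paths can require an exponential aspect ratio. Their construction uses linearly many source--target pairs in a graph with cycles. We also use a doubling chain, but ours comes from four paths with common endpoints in an acyclic graph. Fitting parametric shortest paths to examples goes back to Eppstein~\cite{eppstein}. The lower bounds of Gajjar and Radhakrishnan~\cite{gr} for planar parametric shortest paths concern the number of breakpoints. Blum and Dunagan~\cite{bd} show that the perceptron becomes polynomial, with high probability, when all its constraint vectors are perturbed. Our example shows that perturbing the features of a \CILP{} instance has no such effect.

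\textbf{Error bounds}: Deriving linear convergence from Hoffman's bound~\cite{hoffman} is standard~\cite{nng}. Circuit imbalances give explicit Hoffman bounds~\cite{env}, and have been used to analyse first-order LP methods~\cite{chtv}. Our positive result, Proposition~\ref{prop:kappa}, applies these known tools. What is new is the classification and the matching constructions.

\textbf{Universality}: Two-commodity flow is as hard as linear programming~\cite{itai,dkz}, and so are three-way transportation problems~\cite{dlo}. These results suggested our use of three linear forms in the plane to encode addition. They rely on capacities or marginals that the reduction is free to choose. In \CILP, we can choose only the LP and one decision per context, and all the decisions must lie in the same polytope.

\section{Problem Formulation}\label{sec:problem}

The forward problem is $\min\{\ip{c}{x}: Ax=b,\ x\ge0\}$, with $m$ variables. The dataset consists of contexts $z_1,\dots,z_N\in\R^{1\times d}$ and feasible decisions $x_1,\dots,x_N$. Throughout, \emph{the contexts are distinct, their first coordinate is $1$, and the matrix $Z$ with rows $z_i$ has rank $d$}. Constants in asymptotic notation may depend on $Z$. Unmarked norms are Euclidean or Frobenius norms.

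Following~\cite{mrv}, the costs that explain $x_i$ with margin $1$ are
\[
C_i=\{A^T\nu+\lambda:\ \lambda_e=0\text{ if }x_{ie}>0,\ \ \lambda_e\ge1\text{ if }x_{ie}=0\}.
\]
Any other positive margin only rescales the problem, and with no margin the zero model is a trivial solution. We stack the $N$ cost vectors as the rows $c_i$ of a matrix $c\in\R^{N\times m}$, and set
\[
\cC=C_1\times\dots\times C_N,\qquad \cF=\{Z\theta:\theta\in\R^{d\times m}\},\qquad r(c)=\cP_\cC(c)-c,\qquad H(c)=\|r(c)\|^2,
\]
where $\cP$ denotes projection. The loss in~\cite{mrv} is $h(\theta)=H(Z\theta)/(2N)$. Let $H^*=\min_\cF H$, which is attained because $\cC-\cF$ is a polyhedron. The instance is \emph{realizable} if $H^*=0$. POCS (Algorithm~1 of~\cite{mrv}), started at zero, is
\[
c^0=0,\qquad c^{t+1}=\cP_\cF\cP_\cC(c^t)=c^t+\cP_\cF\, r(c^t).
\]

\subsection{Challenge in bounding the PL constant}

The \emph{normalized PL constant} of an instance is the largest $\alpha\in[0,1]$ such that
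\[
\|\cP_\cF\, r(c)\|^2\ge\alpha\,(H(c)-H^*)\qquad\text{for all }c\in\cF.
\]
It does not change if all contexts are scaled by one constant to make $\|z_i\|\le1$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $Z^TZ/N$. Since $\nabla h(\theta)=-Z^T\cP_\cF\, r(Z\theta)/N$, the best PL constant $\mu$ of a nonconstant $h$ satisfies
\[
\alpha\lambda_{\min}\le\mu\le\alpha\lambda_{\max}.
\]
The proof of $\mu=\lambda_{\min}$ in~\cite{mrv} uses $\|Z^Tr\|^2\ge N\lambda_{\min}\|r\|^2$. This is valid for $r\in\cF$. When $N>d$, however, the residual can be almost orthogonal to $\cF$, and $\alpha$ measures the extent to which this happens.

The following standard facts (proved in Appendix~\ref{app:pocs}) connect $\alpha$ to the iterates.

\begin{lemma}\label{lem:pocs}
For every instance and every $t\ge1$:
\begin{enumerate}
\item[(a)] $H(c^t)-H^*\le(1-\alpha)^tNm$ and $\|c^t\|^2\le Nmt$.
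\item[(b)] $H(c^t)\le H(\bar c)+\|\bar c\|^2/t$ for every $\bar c\in\cF$.
\item[(c)] If the instance is realizable, then some $c\in\cC\cap\cF$ satisfies $\alpha\|c\|^2\le4Nm$.
\end{enumerate}
\end{lemma}

To prove that $\alpha$ is small, it is therefore enough to force every solution to be large. We do this next by encoding inequalities in the decisions.

\section{Reduction from Linear Feasibility}\label{sec:reduction}

We first show that each minimal dependency among the contexts lets the data express an order relation. We then show that two overlapping dependencies let the data express addition.

\subsection{Reduction}

A \emph{circuit} of $Z$ is a minimal set $S\subseteq[N]$ for which the rows $(z_i)_{i\in S}$ are linearly dependent. A \emph{circuit vector} is a vector $\gamma\in\ker Z^T$ whose support is a circuit. An \emph{order system} has one unknown $\pi_v\in\R^N$ for each of finitely many nodes $v$, and constraints of the form
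\[
\ip{\gamma}{\pi_v-\pi_u}>0.
\]
Each constraint has its own circuit vector $\gamma$, and every node occurs in some constraint.

A \emph{circulation instance} is a \CILP{} instance whose LP is a minimum-cost circulation problem with unit capacities, and whose decisions are $0/1$ circulations. In standard form it has a flow variable and a slack variable for each arc, and its constraint matrix is TU.

\begin{proposition}\label{prop:encode}
From an order system with $L$ constraints, one can construct in polynomial time a circulation instance with features $Z$ and $m=O(L)$ such that:
\begin{enumerate}
\item[(a)] If the system is solvable, then the instance is realizable.
\item[(b)] If $c\in\cF$ and $H(c)\le1/16$, then the system has a solution with $\ip{\gamma}{\pi_v-\pi_u}\ge\|\gamma\|_1$ in every constraint and $\sum_v\|\pi_v\|^2\le2\|c\|^2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:encode}. The vector $\pi_v$ collects the dual potentials of vertex $v$ in the $N$ contexts. Summing the optimality conditions against $\gamma$ cancels the model's costs and leaves an inequality between potentials.

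\subsection{Handling general inequalities}

If two circuits intersect, there are independent circuit vectors $\gamma^1,\gamma^2$ whose sum is also a circuit vector. Each node then gives a point $(\xi,\eta)=(\ip{\gamma^1}{\pi_v},\ip{\gamma^2}{\pi_v})$ in the plane, and we can compare points by $\xi$, by $\eta$ and by $\xi+\eta$. Eight such comparisons express an inequality between two sums. This gives the following converse to the reduction of~\cite{mrv}, proved in Appendix~\ref{app:universal}.

\begin{theorem}\label{thm:universal}
Suppose that two distinct circuits of $Z$ intersect. Let $Q$ be an integer matrix with no zero row, whose nonzero entries have total bit length $L$. One can construct in polynomial time a circulation instance with features $Z$ and $m=O(L)$ that is realizable if and only if $Qu>0$ has a solution.
\end{theorem}

We now turn these encodings into bounds on the convergence rate.

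\section{Convergence Guarantees}\label{sec:rate}

We first give a valid PL constant for every instance, and then show that its dependence on $m$ cannot be improved.

\subsection{A valid PL constant}

A nonzero vector of a subspace $W$ is \emph{elementary} if its support is minimal. The \emph{circuit imbalance} $\kappa(W)$ is the largest ratio between the absolute values of two nonzero entries of an elementary vector, with $\kappa(\{0\})=1$. Let
\[
\cK=\{Y\in\R^{N\times m}: Z^TY=0,\ YA^T=0\}.
\]

\begin{proposition}\label{prop:kappa}
Every instance, realizable or not, has $\alpha\ge(2Nm\,\kappa(\cK))^{-2}$.
\end{proposition}

The proof is in Appendix~\ref{app:kappa}. It confirms the qualitative claim of~\cite{mrv} that POCS converges linearly without interpolation or nondegeneracy.

\subsection{The trichotomy}

Let $\alpha_Z(m)$ be the infimum of $\alpha$ over all instances with features $Z$ whose constraint matrix is TU and has at most $m$ columns.

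\begin{theorem}\label{thm:main}
Fix $Z$ and let $m\to\infty$.
\begin{enumerate}
\item[(i)] If $Z$ has no circuit, then $\alpha_Z(m)=1$.
\item[(ii)] If $Z$ has a circuit and its circuits are pairwise disjoint, then $\alpha_Z(m)=\Theta(m^{-2})$.
\item[(iii)] If two distinct circuits intersect, then $\alpha_Z(m)\le2^{-\Omega(m)}$. If $Z$ is also rational, then $\alpha_Z(m)=2^{-\Theta(m)}$.
\end{enumerate}
The upper bounds in (ii) and (iii) are attained by realizable circulation instances. On these instances POCS needs $\Omega(m^2)$ and $2^{\Omega(m)}$ iterations, respectively, to reach $H\le1/16$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. If every $d$ contexts are linearly independent, the circuits are the sets of size $d+1$. The three cases are then $N=d$, $N=d+1$ and $N\ge d+2$.

Even without general position, \emph{every} $Z$ with $N>3d/2$ is in case (iii). Indeed, each circuit has at least three elements, and if the circuits are disjoint there are exactly $N-d$ of them.

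A positive loss does not by itself imply wrong decisions, since the decisions could be correct with a small margin. The next section rules out this explanation.

\section{Decision Loss for Shortest Paths}\label{sec:paths}

We now take one scalar context, so $z_i=(1,s_i)$ with arbitrary $s_1<s_2<s_3<s_4$. As in the experiments of~\cite{mrv}, we measure the \emph{decision loss}
\[
D(c)=\sum_{i=1}^4\|\hat x(c_i)-x_i\|^2\le4m,
\]
where $\hat x(c_i)$ is a shortest path for $c_i$. Ties may be broken in any way.

\subsection{Construction}

Let $n\ge3$ be odd. Take vertices $0,\dots,2n+1$, with source $0$ and target $2n+1$, and add:
\begin{itemize}
\item \emph{links} $\ell_j=(2j,2j+1)$, for $0\le j\le n$;
\item \emph{streets} $p_j=(2j-1,2j)$ and \emph{express arcs} $e_j=(2j-2,2j+1)$, for $1\le j\le n$;
\item for $1\le j\le n$, a \emph{bypass}, which is a two-arc path from $2j-1$ to $2j$ through a new vertex.
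\end{itemize}
The graph is acyclic and has $m=5n+1$ arcs. It is planar, as the express arcs can be drawn alternately above and below the line. The LP is the usual unit flow LP. A source--target path chooses the street, the bypass or the express arc at each stage $j\in[n]$, and never takes two consecutive express arcs. The four observed paths are as follows.

\begin{center}
\begin{tabular}{lllll}
\toprule
stage & $x_1$ & $x_2$ & $x_3$ & $x_4$\\
\midrule
odd $j<n$ & street & express & street & bypass\\
even $j$ & bypass & street & express & street\\
$j=n$ & express & express & street & bypass\\
\bottomrule
\end{tabular}
\end{center}

\emph{Example}: Take $s=(0,1,2,3)$, and suppose that the four paths are uniquely optimal. Let $g_j(s)$ be the saving from taking $e_j$ in place of $\ell_{j-1},p_j,\ell_j$, which is affine in $s$. For odd $j<n$, the path $x_1$ forces $g_j(0)<0$, so $g_j(2)>2g_j(1)$. For even $j$, the path $x_4$ similarly forces $g_j(1)>2g_j(2)$. Thus, of the two middle contexts, the one that rejects $e_j$ values it more than twice as much as the one that takes it. Let $G_j$ be the total saving of $e_j,e_{j-2},\dots$ in the middle context that takes them. That context could have taken $e_{j-1},e_{j-3},\dots$ instead, so $G_j>2G_{j-1}$.

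\subsection{Sub-optimality of first-order methods}

The next theorem, proved in Appendix~\ref{app:paths}, is a robust form of this growth. Below an exponential norm, a model can bring its loss under a certain level only by making many wrong decisions. A model of small norm already reaches that level.

\begin{theorem}\label{thm:paths}
For all $s_1<s_2<s_3<s_4$, the instance above is realizable. Moreover, there is $\varepsilon>0$, depending only on the $s_i$, such that for all large odd $n$:
\begin{enumerate}
\item[(a)] Every $c\in\cF$ with $\|c\|\le2^{\varepsilon n}$ has $H(c)\ge\varepsilon n$.
\item[(b)] Every $c\in\cF$ with $\|c\|\le2^{\varepsilon n}$ and $H(c)\le2.35\,n$ has $D(c)\ge\varepsilon n$.
\item[(c)] Some $\bar c\in\cF$ has $\|\bar c\|^2=O(n)$ and $H(\bar c)\le\frac73n+O(1)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:paths}
Run POCS, or gradient descent on $h$ with a fixed step size in $(0,1/\lambda_{\max}]$, from zero. There is $T_0$, independent of $n$, such that for all large odd $n$ the decision loss is $\Omega(m)$ at every iteration $T_0\le t\le2^{\varepsilon n/2}$.

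Stochastic gradient descent (SGD) from zero, with step sizes at most $1/\max_i\|z_i\|^2$ and any order of the examples, has $h(\theta_t)=\Omega(m)$ for all $t\le2^{\varepsilon n/2}$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. For the uniform distribution on the four examples, $h$ is also the population loss. The SGD bound therefore applies to the population loss, however large a sample is drawn. In particular, the $\exp(-\mu T)$ population bound of~\cite{mrv} under interpolation cannot hold with any $\mu\ge1/\mathrm{poly}(m)$.

\section{Discussion}

For fixed features and TU constraints, the feasibility approach to \CILP{} has a polynomial worst-case rate exactly when no context lies in two circuits. Beyond that point, well-conditioned features, interpolation and network structure together do not prevent exponentially slow convergence. A polynomial rate needs a further assumption, such as a bound on the norm of a solution relative to the margin.

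Our iteration bounds concern methods whose iterates grow slowly. With rational data, finding a point of $\cC\cap\cF$ is an LP of polynomial size, so other methods solve it in polynomial time. We leave two questions open: (1) which feature matrices are hard when the LP must be a shortest-path problem, and (2) how small $\alpha_Z(m)$ can be for irrational features.

\appendix
\section*{Organization of the Appendix}
Appendix~\ref{app:facts} lists the known facts that we use. Appendix~\ref{app:general} proves the reduction and the trichotomy. Appendix~\ref{app:sp} proves the results on shortest paths.

\section{Known Facts}\label{app:facts}

The function $H/2$ is convex and $1$-smooth, with gradient $-r$. We also use three facts about a subspace $W$, from~\cite[Lemma~2.1, Propositions~3.14 and~3.2]{env}.
\begin{enumerate}
\item[(F1)] Every $w\in W$ is a finite sum of elementary vectors $g$ that \emph{conform} to it, meaning that $g_jw_j>0$ whenever $g_j\ne0$.
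\item[(F2)] $\kappa(W)=\kappa(W^\perp)$.
\item[(F3)] If $W$ is the kernel of a nonzero integer matrix, then $\kappa(W)$ is at most the largest absolute value of a minor of that matrix.
\end{enumerate}

\section{Theoretical Results for General Features}\label{app:general}

\subsection{Proof of Lemma~\ref{lem:pocs}}\label{app:pocs}

Let $\Delta_t=c^{t+1}-c^t=\cP_\cF\, r(c^t)$. By Pythagoras,
\begin{equation}\label{eq:descent}
H(c^{t+1})\le\|\cP_\cC(c^t)-c^{t+1}\|^2=H(c^t)-\|\Delta_t\|^2.
\end{equation}
Each $C_i$ contains a $0/1$ vector, so $H(0)\le Nm$.

(a) The first bound follows from \eqref{eq:descent} and the definition of $\alpha$. Also $\sum_t\|\Delta_t\|^2\le Nm$, so the second bound follows by Cauchy--Schwarz.

(b) By \eqref{eq:descent} and convexity,
\[
H(c^{t+1})\le H(\bar c)+2\ip{\Delta_t}{\bar c-c^t}-\|\Delta_t\|^2=H(\bar c)+\|\bar c-c^t\|^2-\|\bar c-c^{t+1}\|^2.
\]
Sum over the first $t$ steps and use that $H(c^t)$ is nonincreasing.

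(c) We may assume $\alpha>0$. With $\delta_t=\sqrt{H(c^t)}$,
\[
\sqrt\alpha\,\delta_t\|\Delta_t\|\le\|\Delta_t\|^2\le\delta_t^2-\delta_{t+1}^2\le2\delta_t(\delta_t-\delta_{t+1}).
\]
Since $\Delta_t=0$ when $\delta_t=0$, we get $\sum_t\|\Delta_t\|\le2\sqrt{Nm/\alpha}$. The iterates therefore converge to a point of at most this norm. By (a), the limit lies in $\cC\cap\cF$. \qed

\subsection{Proof of Proposition~\ref{prop:encode}}\label{app:encode}

\textbf{Optimality conditions.} Let $x_{ie}\in\{0,1\}$ be the flow on arc $e$ in context $i$. We call $(x_{ie})_{i\in[N]}$ the \emph{pattern} of $e$. The \emph{net cost} $\tilde c_{ie}$ is the cost of the flow variable minus the cost of the slack variable. If $c\in\cF$, then each column $(\tilde c_{ie})_i$ lies in the column space $\col Z$. Conversely, these columns can be chosen arbitrarily in $\col Z$.

Eliminate the multipliers of the capacity constraints from the definition of $C_i$. We find that $c\in\cC$ if and only if there are potentials $\pi_v\in\R^N$ with
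\begin{equation}\label{eq:reduced}
(1-2x_{ie})\big(\tilde c_{ie}+\pi_v(i)-\pi_u(i)\big)\ge1\qquad\text{for all $i$ and all arcs }e=(u,v).
\end{equation}

\textbf{The graph.} The contexts are distinct, so some vector in $\col Z$ has distinct entries. Number the contexts so that this vector is increasing. For $0\le k\le N$, let $\one_{\le k}$ be the indicator of the first $k$ contexts. Since $\one\in\col Z$, some vector in $\col Z$ is negative on the first $k$ contexts and positive on the others.

Start with the nodes of the system and a hub $o$, and add three kinds of arcs.
\begin{enumerate}
\item For each constraint $\ip\gamma{\pi_v-\pi_u}>0$, add a new vertex $w$ and arcs $(u,w)$ and $(w,v)$. In context $i$, both carry $0$ if $\gamma_i>0$, and both carry $1$ if $\gamma_i<0$. If $\gamma_i=0$, the first carries $0$ and the second carries $1$.
\item For each node $v$, add arcs $(o,v)$ and $(v,o)$ with the zero pattern $\one_{\le0}$.
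\item For each vertex $v\ne o$, let $f\in\mathbb Z^N$ be its net inflow so far. Write $f=\sum_{k=1}^Nn_k\one_{\le k}$, where $n_k=f_k-f_{k+1}$ and $f_{N+1}=0$. Add $|n_k|$ arcs with pattern $\one_{\le k}$, directed from $v$ to $o$ if $n_k>0$, and from $o$ to $v$ otherwise.
\end{enumerate}
In every context, flow is now conserved at all vertices other than $o$, and hence also at $o$. Each $|n_k|$ is at most the number of arcs of the first kind at $v$. So there are $O(NL)$ arcs.

\textbf{Part (a).} Take a solution of the system and set $\pi_o=0$. It suffices to make all left sides of \eqref{eq:reduced} positive, since we can then scale the costs and potentials.

Consider a constraint, and let $S$ be the support of its vector $\gamma$. Define
\[
y_i=\operatorname{sign}(\gamma_i)\,\frac{\ip\gamma{\pi_v-\pi_u}}{\|\gamma\|_1}\qquad(i\in S).
\]
Because $S$ is a circuit, the restriction of $\col Z$ to $S$ is the whole hyperplane orthogonal to $\gamma$. So some $a\in\col Z$ satisfies $a+\pi_v-\pi_u=y$ on $S$. Give $(u,w)$ net cost $a$ and $(w,v)$ net cost $0$. For $i\in S$, put $\pi_w(i)=\pi_v(i)-y_i/2$. Both left sides of \eqref{eq:reduced} then equal $|y_i|/2>0$. For $i\notin S$, both are positive once $\pi_w(i)$ is large.

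Every remaining arc has a pattern $\one_{\le k}$. As its net cost, take a large multiple of a vector in $\col Z$ that is negative on the first $k$ contexts and positive on the others.

\textbf{Part (b).} The entries of $c$ and $\cP_\cC(c)$ differ by at most $1/4$, so their net costs differ by at most $1/2$. Take potentials for $\cP_\cC(c)$, shifted so that $\pi_o=0$. They satisfy \eqref{eq:reduced} for $c$, with right side $1/2$.

For a given constraint, multiply the inequalities of its two arcs by $|\gamma_i|$ and sum over $i$. The net costs cancel because $\gamma\perp\col Z$, and so does $\pi_w$. What remains is $\ip\gamma{\pi_v-\pi_u}\ge\|\gamma\|_1$.

Finally, the arcs of the second kind give $-\tilde c_{i,(o,v)}<\pi_v(i)<\tilde c_{i,(v,o)}$. Summing over the nodes, $\sum_v\|\pi_v\|^2\le\|\tilde c\|^2\le2\|c\|^2$. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

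\begin{lemma}\label{lem:three}
If two distinct circuits intersect, then there are linearly independent circuit vectors $\gamma^1,\gamma^2$ such that $\gamma^1+\gamma^2$ is a circuit vector.
\end{lemma}

\begin{proof}
Choose distinct intersecting circuits $S_1,S_2$ whose union is as small as possible. Pick $i\in S_1\cap S_2$ and $j\in S_2\setminus S_1$, and let $E=(S_1\cup S_2)\setminus\{i\}$.

A circuit $S\subseteq E$ is not contained in $S_2$, so it meets $S_1$. It also differs from $S_1$. By minimality, $S\cup S_1=S_1\cup S_2$, and so $j\in S$. Hence every nonzero vector of $\ker Z^T$ supported in $E$ is nonzero at $j$. These vectors therefore span at most a line, and each of them is a circuit vector.

Choose circuit vectors $\gamma^1,\gamma^2$ for $S_1,S_2$ with $\gamma^1_i=-\gamma^2_i$. Their sum is nonzero and supported in $E$.
\end{proof}

Write $\xi_v=\ip{\gamma^1}{\pi_v}$ and $\eta_v=\ip{\gamma^2}{\pi_v}$. The pair $(\xi_v,\eta_v)$ can take any value in $\R^2$. By Lemma~\ref{lem:three}, an order system can compare two nodes by $\xi$, by $\eta$ or by $\xi+\eta$.

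\begin{lemma}\label{lem:add}
Let $p,q,u,v$ be nodes, not necessarily distinct. Then $\xi_p+\xi_q<\xi_u+\xi_v$ if and only if four new nodes $p',q',u',v'$ can be given values such that
\begin{gather*}
\xi_p<\xi_{p'},\qquad \xi_q<\xi_{q'},\qquad \xi_{u'}<\xi_u,\qquad \xi_{v'}<\xi_v,\\
\xi_{p'}+\eta_{p'}<\xi_{u'}+\eta_{u'},\qquad \xi_{q'}+\eta_{q'}<\xi_{v'}+\eta_{v'},\qquad \eta_{u'}<\eta_{q'},\qquad \eta_{v'}<\eta_{p'}.
\end{gather*}
\end{lemma}

\begin{proof}
The sum of the eight inequalities is $\xi_p+\xi_q<\xi_u+\xi_v$. Conversely, if this holds, we can satisfy the first row while keeping $\xi_{q'}-\xi_{v'}<\xi_{u'}-\xi_{p'}$. Take $y$ strictly between these two differences. Then $\eta_{u'}=0$, $\eta_{q'}=\delta$, $\eta_{v'}=y$ and $\eta_{p'}=y+\delta$ satisfy the second row for small $\delta>0$.
\end{proof}

To prove the theorem, create a reference node $0$, and let each node $v$ represent the number $\xi_v-\xi_0$. Create a node for every variable that occurs in $Qu>0$. By Lemma~\ref{lem:add}, eight constraints express either $y'+y''<y$ or $y<y'+y''$ for represented numbers $y,y',y''$.

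Move the negative terms of each row across, so that it reads $\sum_kQ^-_{jk}u_k<\sum_kQ^+_{jk}u_k$ with nonnegative integer coefficients. By repeated doubling, all the sides can be computed with $O(L)$ additions in total. An empty side is represented by node $0$. Give each addition a new node. Require its value to be greater than the sum of its inputs on a left side, and smaller on a right side. Finally, require the result of each left side to be smaller than that of its right side.

Addition is monotone, so a solution of this order system gives $Qu>0$. Conversely, any $u$ with $Qu>0$ extends to a solution, by making the error in each addition small enough. Proposition~\ref{prop:encode} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}

Let $\cR$ be the space of matrices whose rows lie in the row space of $A$. Then $\cC=\cR+\Lambda$, where $\Lambda$ is a product of $Nm$ intervals $\Lambda_j$, each equal to $\{0\}$ or $[1,\infty)$. Let $W=\cF+\cR=\cK^\perp$. By (F2), $\kappa:=\kappa(\cK)=\kappa(W)$.

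Let $r^*$ be the point of least norm in $\cC-\cF=\Lambda+W$, so that $\|r^*\|^2=H^*$. Fix $c\in\cF$, and write $r=r(c)$ and $G=H(c)-H^*$. Since $r$ lies in the convex set $\cC-\cF$,
\[
\|r-r^*\|^2\le\|r\|^2-\|r^*\|^2=G.
\]
Choose $\lambda\in\Lambda$ with $c+r-\lambda\in\cR$, and put $y=\lambda-r+r^*$. Then $y\in r^*+W$, so some $w\in W$ has $y+w\in\Lambda$. Take such a $w$ with the least entrywise $\ell_1$ norm, and write $w=\sum_kg^k$ as in (F1).

By minimality, subtracting any small positive multiple of $g^k$ takes $y+w$ out of $\Lambda$. So the support of $g^k$ contains a coordinate $j=j(k)$ at which any move from $y_j+w_j$ towards $y_j$ leaves $\Lambda_j$. At this coordinate, $|w_j|=\operatorname{dist}(y_j,\Lambda_j)\le|r_j-r^*_j|$. As the $g^k$ conform to $w$,
\[
\|w\|_\infty\le\kappa\sum_k|g^k_{j(k)}|\le\kappa\|r-r^*\|_1,\qquad\text{and so}\qquad\|w\|\le\kappa Nm\sqrt G.
\]

The projection $\cP_\cF$ acts by left multiplication, so it preserves $\cR$. Hence $w-\cP_\cF w\in\cR$. The point $c'=c+\cP_\cF w\in\cF$ therefore satisfies
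\[
c'+r^*=(c+r-\lambda)-(w-\cP_\cF w)+(y+w)\in\cC,
\]
so $H(c')=H^*$. By convexity,
\[
G\le2\ip{r}{c'-c}\le2\|\cP_\cF\, r\|\,\kappa Nm\sqrt G,
\]
which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

In case (i), $Z$ is invertible and $\cF=\R^{N\times m}$, so $\alpha=1$.

\textbf{Lower bounds on $\alpha_Z(m)$.} By Proposition~\ref{prop:kappa}, it suffices to bound $\kappa(\cK)$.

In case (ii), one circuit vector per circuit gives a basis of $\ker Z^T$ with disjoint supports. Every element of $\cK$ is then a sum of matrices $\gamma v^T$, one for each basis vector $\gamma$, with $v\in\ker A$. These matrices occupy disjoint rows. So an elementary vector of $\cK$ is a single $\gamma v^T$ with $v$ elementary in $\ker A$. By (F3), the nonzero entries of $v$ have equal absolute values. Hence $\kappa(\cK)\le\kappa(\ker Z^T)=O(1)$.

If $Z$ is rational, scale it to be integral. Then $\cK$ is the kernel of the matrix obtained by stacking $I_N\otimes A$ and $Z^T\otimes I_m$. Expand any minor along its rows from the second block. There are at most $2^{Nm}$ terms, each a product of one minor from each block. The first block is TU. Minors of the second are at most $\|Z\|^{dm}$ in absolute value, by Hadamard's inequality. So (F3) gives $\kappa(\cK)\le2^{O(m)}$.

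\textbf{Upper bounds on $\alpha_Z(m)$, and iteration counts.} In case (ii), fix a circuit vector $\gamma$ and write $\xi_v=\ip\gamma{\pi_v}$. Apply Proposition~\ref{prop:encode} to the solvable system $\xi_0<\xi_1<\dots<\xi_n$. If $c\in\cF$ and $H(c)\le1/16$, we obtain a solution whose consecutive gaps are at least $\|\gamma\|_1$. Then $\sum_j\xi_j^2=\Omega(n^3)$, and so $\|c\|^2=\Omega(n^3)$.

In case (iii), use Lemma~\ref{lem:add} to express the solvable system
\[
\xi_0<\xi_1,\qquad \xi_j+\xi_j<\xi_{j+1}+\xi_0\quad(1\le j<n).
\]
If $c\in\cF$ and $H(c)\le1/16$, we obtain a solution with $\xi_n-\xi_0\ge2^{n-1}\|\gamma^1\|_1$. So $\|c\|^2=\Omega(4^n)$.

Both instances are realizable and have $O(n)$ variables, so we may take $n=\Theta(m)$. Lemma~\ref{lem:pocs}(c) gives $\alpha=O(m^{-2})$ and $\alpha\le2^{-\Omega(m)}$, respectively. The bound $\|c^t\|^2\le Nmt$ gives the iteration counts. \qed

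\section{Theoretical Results for Shortest Paths}\label{app:sp}

\subsection{Proof of Theorem~\ref{thm:paths}}\label{app:paths}

We identify arcs with coordinate vectors and set
\[
\Gamma_j=e_j-\ell_{j-1}-p_j-\ell_j\in\ker A\qquad(1\le j\le n).
\]
Then $\|\Gamma_j\|^2=4$ and $\ip{\Gamma_j}{\Gamma_{j+1}}=1$, and all other pairs are orthogonal.

Call $y$ a \emph{direction at} a path $x$ if $y\in\ker A$ and $y\ge0$ on the arcs outside $x$. A direction at a shortest path has nonnegative cost. The definition of $C_i$ and the KKT conditions give two facts:
\begin{align}
&\text{if $x_i$ is a shortest path for $q-(\one-x_i)$, then } q\in C_i;\label{eq:member}\\
&\text{if $q\in C_i$ and $y$ is a direction at $x_i$, then }\ip qy\ge\ip{\one-x_i}{y}\ge0.\label{eq:dual}
\end{align}

Let $\sigma_i=(s_i+s_{i+1})/2$. Define $f_j(s)=s-\sigma_1$ for odd $j$, and $f_j(s)=\sigma_3-s$ for even $j$. The function $f_j$ is negative at $s_1$ if $j$ is odd, and at $s_4$ if $j$ is even. It is positive at the other three contexts.

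\subsubsection*{Realizability}

Let $K$ be large. Give links and streets cost $0$, and bypass $j$ total cost $K^{n+1}f_{j+1}(s)$. Give $e_j$ cost $-K^jf_j(s)$ for $j<n$, and give $e_n$ cost $K^n(s-\sigma_2)$.

At $s_1$, a shortest path must take all even bypasses. The odd stages are then independent. The street is strictly best at odd $j<n$, and the express arc is strictly best at $j=n$. At $s_4$, a shortest path must take all odd bypasses, and the street is strictly best at each even stage.

At $s_2$ and $s_3$, no bypass is used. All express arcs have negative cost, except $e_n$ at $s_3$, and each outweighs all the earlier ones together. So the shortest path takes $e_n,e_{n-2},\dots$ at $s_2$, and $e_{n-1},e_{n-3},\dots$ at $s_3$.

Thus $x_i$ is the unique shortest path at $s_i$. By \eqref{eq:member}, a large multiple of these costs lies in $\cC\cap\cF$.

\subsubsection*{Six test directions}

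Let
\[
\rho=\sqrt{\frac{(s_3-s_1)(s_4-s_2)}{(s_2-s_1)(s_4-s_3)}}>1.
\]
Any two affine functions $\varphi,\psi$ satisfy
\begin{align*}
(s_3-s_2)\varphi(s_1)-(s_3-s_1)\varphi(s_2)+(s_2-s_1)\varphi(s_3)&=0,\\
(s_4-s_3)\psi(s_2)-(s_4-s_2)\psi(s_3)+(s_3-s_2)\psi(s_4)&=0.
\end{align*}
Add $(s_3-s_1)/(\rho(s_4-s_3))$ times the second identity to the first. This gives positive constants $a_1,\dots,a_4$ with
\begin{equation}\label{eq:identity}
a_1\varphi(s_1)+a_2(\psi-\rho\varphi)(s_2)+a_3(\varphi-\rho\psi)(s_3)+a_4\psi(s_4)=0.
\end{equation}

Fix an integer $R\ge1$ such that $\tau=1+1/R$ satisfies $\tau^2<\rho$. Put $k=\lceil0.95n\rceil$, which is less than $n$ for large $n$, and define
\[
w_j=\min\{1,\tau^{k-j}\},\qquad U=\sum_{j\text{ odd}}w_j\Gamma_j,\qquad V=\sum_{j\text{ even}}w_j\Gamma_j,\qquad U'=U-w_n\Gamma_n.
\]
We use the following six pairs $(i,y)$ of a context and a vector:
\begin{equation}\label{eq:six}
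(1,U'),\quad(2,-U),\quad(2,V-\tau^2U),\quad(3,-V),\quad(3,U-\tau^2V),\quad(4,V).
\end{equation}

\begin{lemma}\label{lem:local}
For each pair $(i,y)$ in \eqref{eq:six}, the vector $y$ is a sum of directions at $x_i$, called pieces. Each piece has $O(1)$ nonzero entries, each of size $O(1)$, and each arc lies in the support of $O(1)$ pieces.
\end{lemma}

\begin{proof}
For $U'$, $-U$, $-V$ and $V$, take the individual terms $\pm w_j\Gamma_j$. By the table of paths, their negative entries lie on $x_1$, $x_2$, $x_3$ and $x_4$, respectively.

For $V-\tau^2U$, let $u$ range over all odd integers, and set $J_u=\{u,\dots,u+2R\}\cap[n]$. Take the pieces
\[
\frac1R\Big(\sum_{j\in J_u\text{ even}}w_j\Gamma_j-\tau\sum_{j\in J_u\text{ odd}}w_j\Gamma_j\Big).
\]
Each even $j\in[n]$ lies in $R$ of the sets $J_u$, and each odd $j\in[n]$ lies in $R+1$ of them. So the pieces sum to $V-\tau^2U$.

A piece receives negative contributions only on odd express arcs, on even streets, and on the two links of $\Gamma_j$ for even $j\in J_u$. The first two kinds of arc lie on $x_2$. Each such link also belongs to $\Gamma_{j'}$ for a neighbour $j'=j\pm1$ in $J_u$. Its entry is therefore $(\tau w_{j'}-w_j)/R\ge0$.

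For $U-\tau^2V$, exchange odd and even. The only difference is that the links $\ell_0$ and $\ell_n$ receive no compensating term. Both lie on $x_3$.
\end{proof}

Choose $\varepsilon>0$ small enough that $2^{\varepsilon n}w_n\le1$ for large $n$. We will decrease it as needed. Fix $c\in\cF$ with $\|c\|\le2^{\varepsilon n}$, and write $r=r(c)$, $H=H(c)$ and $D=D(c)$. Let $X_1,\dots,X_6$ be the values of $\ip{c_i}{y}$ for the pairs in \eqref{eq:six}, in that order.

The rows $c_i$ are the values at $s_i$ of an affine function $c(s)$. Applying \eqref{eq:identity} to $\varphi(s)=\ip{c(s)}U$ and $\psi(s)=\ip{c(s)}V$ gives
\begin{equation}\label{eq:sum}
a_1X_1+a_2(\rho-\tau^2)X_2+a_2X_3+a_3(\rho-\tau^2)X_4+a_3X_5+a_4X_6=-a_1w_n\ip{c_1}{\Gamma_n}.
\end{equation}
All six coefficients are positive constants. The right side has absolute value at most $2a_1$.

\subsubsection*{Part (a)}

Each vector in \eqref{eq:six} is a direction at its path and has norm $O(\sqrt n)$. Apply \eqref{eq:dual} with $q=c_i+r_i$. This gives $X_l\ge-O(\sqrt{nH})$ for every $l$. Since $\ip{\one-x_4}V=\sum_{j\text{ even}}w_j$, it also gives
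\[
X_6\ge\frac{k-1}{2}-O(\sqrt{nH}).
\]
Substituting in \eqref{eq:sum} gives $\sqrt{nH}=\Omega(n)$, so $H=\Omega(n)$.

\subsubsection*{Part (b)}

Fix a pair $(i,y)$ in \eqref{eq:six}. If $\hat x(c_i)$ and $x_i$ agree on the support of a piece, then that piece is also a direction at $\hat x(c_i)$, so its cost under $c_i$ is nonnegative. By Lemma~\ref{lem:local}, there are $O(D)$ other pieces, and their sum $y'$ is a direction at $x_i$ of norm $O(\sqrt D)$. By \eqref{eq:dual} and the assumption $H\le2.35n$,
\[
\ip{c_i}{y}\ge\ip{c_i}{y'}\ge-\ip{r_i}{y'}\ge-O(\sqrt{nD}).
\]
Together with \eqref{eq:sum}, these six lower bounds give
\begin{equation}\label{eq:ties}
|X_l|=O(1+\sqrt{nD})\qquad(1\le l\le6).
\end{equation}

Now take $y_1=\frac14U'$, $y_2=-\frac34U$, $y_3=-\frac34V$ and $y_4=\frac14V$. Each $y_i$ is a direction at $x_i$, so by \eqref{eq:dual},
\[
\|r_i\|^2\ge2\ip{r_i}{y_i}-\|y_i\|^2\ge\big(2\ip{\one-x_i}{y_i}-\|y_i\|^2\big)-2\ip{c_i}{y_i}.
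\]
The last term is controlled by \eqref{eq:ties}. The bracket splits into a sum over stages, because the $\Gamma_j$ of one parity have disjoint supports.
\begin{itemize}
\item For $i\in\{1,4\}$, each $\Gamma_j$ in $y_i$ has $\ip{\one-x_i}{\Gamma_j}=1$, and contributes $\frac14(2w_j-w_j^2)$.
\item For $i\in\{2,3\}$, each $\Gamma_j$ in $y_i$ has $\ip{\one-x_i}{\Gamma_j}=-3$, and contributes $\frac94(2w_j-w_j^2)$.
\end{itemize}
All contributions are nonnegative. Every $j\le k$ has $w_j=1$ and contributes once of each type. Hence
\[
2.35\,n\ge H\ge\tfrac52k-O(1+\sqrt{nD})\ge2.375\,n-O(1+\sqrt{nD}),
\]
and so $D=\Omega(n)$.

\subsubsection*{Part (c)}

Define $\bar c$ by giving links and streets cost $0$, express arcs cost $-1$, and bypass $j$ total cost $Mf_{j+1}(s)$, split equally between its arcs. Here $M$ is a large constant. Then $\bar c\in\cF$ and $\|\bar c\|^2=O(n)$. Let $\bar U=\sum_{j\text{ odd}}\Gamma_j$ and $\bar V=\sum_{j\text{ even}}\Gamma_j$, and set
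\[
\bar y_1=\tfrac12\bar U,\qquad \bar y_2=\tfrac13(\bar V-2\bar U),\qquad \bar y_3=\tfrac13(\bar U-2\bar V),\qquad \bar y_4=\tfrac12\bar V.
\]
We have $\|\bar U\|^2+\|\bar V\|^2=4n$ and $\ip{\bar U}{\bar V}=n-1$. Therefore $\sum_i\|\bar y_i\|^2=\frac73n+\frac89$.

Put $q_i=\bar c_i+\bar y_i-(\one-x_i)$. For $1<j<n$, the inner products with $\Gamma_j$ are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$(i,j)$ & $\bar c_i$ & $\bar y_i$ & $\one-x_i$ & $q_i$\\
\midrule
$(1,\text{odd})$ or $(4,\text{even})$ & $-1$ & $2$ & $1$ & $0$\\
$(2,\text{odd})$ or $(3,\text{even})$ & $-1$ & $-2$ & $-3$ & $0$\\
$(2,\text{even})$ or $(3,\text{odd})$ & $-1$ & $0$ & $-1$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The arc $e_j$ occurs only in $\Gamma_j$. So we can change each $\bar y_i$ by $O(1)$ on $e_1$ and $e_n$ to obtain $\ip{q_i}{\Gamma_1}=\ip{q_i}{\Gamma_n}=0$ as well. This changes $\sum_i\|\bar y_i\|^2$ by $O(1)$.

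Apart from the terms containing $M$, all entries of $q_i$ are $O(1)$. For large constant $M$, we check that $x_i$ is a shortest path for $q_i$.
\begin{itemize}
\item For $i\in\{2,3\}$, every bypass costs more than its street. All paths without a bypass differ by combinations of the $\Gamma_j$, so they tie.
\item For $i=1$, a shortest path uses no odd bypass. It uses every even bypass, since $p_j$ can be replaced by bypass $j$, and $e_j$ by bypass $j$ and its two links. All paths with these two properties differ by combinations of the $\Gamma_j$ with $j$ odd, so they tie.
\item For $i=4$, the same argument applies with odd and even exchanged.
\end{itemize}
In each case $x_i$ is one of the tied paths. By \eqref{eq:member}, $\bar c_i+\bar y_i\in C_i$, and so $H(\bar c)\le\frac73n+O(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:paths}}\label{app:cor}

For POCS, Lemma~\ref{lem:pocs}(b) and Theorem~\ref{thm:paths}(c) give $H(c^t)\le\frac73n+O(1)+O(n/t)$. This is at most $2.35n$ once $n$ and $t$ exceed suitable constants. By Lemma~\ref{lem:pocs}(a), $\|c^t\|\le\sqrt{4mt}\le2^{\varepsilon n}$ for $t\le2^{\varepsilon n/2}$ and large $n$. So Theorem~\ref{thm:paths}(b) applies.

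For gradient descent, write $\bar c=Z\bar\theta$, so that $\|\bar\theta\|^2=O(n)$. The loss $h$ is convex and $\lambda_{\max}$-smooth. With step size $\eta\le1/\lambda_{\max}$, each step therefore satisfies $h(\theta_{t+1})\le h(\theta_t)-\|\theta_{t+1}-\theta_t\|^2/(2\eta)$. As in Appendix~\ref{app:pocs}, this gives
\[
h(\theta_t)\le h(\bar\theta)+\frac{\|\bar\theta\|^2}{2\eta t},\qquad\|\theta_t\|^2\le2\eta t\,h(0),
\]
and we conclude in the same way.

For SGD, the loss $h_i(\theta)=\frac12\operatorname{dist}^2(z_i\theta,C_i)$ is convex and $\|z_i\|^2$-smooth. Each update $\theta\mapsto\theta-\eta_t\nabla h_i(\theta)$ is therefore nonexpansive, and it sends $0$ to a point of norm $O(\sqrt n)$. Hence $\|Z\theta_t\|=O(t\sqrt n)$, which is at most $2^{\varepsilon n}$ for $t\le2^{\varepsilon n/2}$ and large $n$. Theorem~\ref{thm:paths}(a) gives $h(\theta_t)\ge\varepsilon n/8$. \qed

\end{document}
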